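# On the Number of Noisy Triplet Queries Needed for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering of a similarity graph is commonly judged by Dasgupta's cost. The best known polynomial-time approximation ratio for this cost is $O(\sqrt{\log n})$. A constant ratio is known to be possible with $O(n^3)$ queries to a noisy oracle that reports which of three points splits off first in an optimal tree. We study how many such queries are needed. For every $1\le q\le n$, we give a polynomial-time algorithm that makes at most $q$ queries and has ratio $O(\sqrt{\log(2n/q)})$ on every weighted graph, under persistent errors at any fixed rate below one half. Hence any linear budget gives a constant ratio, although identifying the tree takes $\Omega(n\log n)$ queries even without noise. Conversely, under standard hardness assumptions, $n^{1-\gamma}$ queries do not give a constant ratio for any fixed $\gamma>0$. We also obtain a constant ratio from a single batch of $O(n\log^3 n)$ queries.

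## 1 Introduction

Hierarchical clustering arranges data points as the leaves of a tree, so that similar points share small subtrees. It is a basic tool in phylogenetics, document analysis and the construction of taxonomies. Dasgupta (2016) cast it as an optimization problem, in which each pair of points pays its similarity times the size of the smallest cluster containing both.

The approximability of this cost has received much attention. Dasgupta (2016) proved the ratio $O(\log^{3/2}n)$, and Roy and Pokutta (2016) improved it to $O(\log n)$. Charikar and Chatziafratis (2017) and Cohen-Addad et al. (2019) obtained $O(\sqrt{\log n})$ from the sparsest cut algorithm of Arora et al. (2009). Under the Small Set Expansion hypothesis, every constant ratio is NP-hard to achieve (Charikar and Chatziafratis, 2017).

In many applications, an annotator or a trained model can say which of three points is the outlier. Emamjomeh-Zadeh and Kempe (2018) showed that identifying a tree from such answers takes $\Theta(n\log n)$ adaptive queries, and $\Omega(n^3)$ non-adaptive ones. The work closest to ours is that of Braverman et al. (2025). They considered an oracle that describes an optimal tree and errs independently and persistently. By reconstructing that tree down to small clusters, they obtained a constant ratio in polynomial time with $O(n^3)$ queries. Noisy advice about a single bipartition has also been studied, for Max-Cut and related problems (Cohen-Addad et al., 2024; Ghoshal et al., 2025).

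These results leave open how much supervision a constant ratio requires. The question is not answered by the query complexity of reconstruction, because the algorithm also sees the similarities. It needs help only with those parts of the instance that it cannot solve efficiently by itself.

Our main contribution is to settle this question up to a factor $n^{o(1)}$, with an unconditional upper bound and a conditional lower bound. We show that $q\le n$ noisy queries give the ratio $O(\sqrt{\log(2n/q)})$. This reduces the budget for a constant ratio from cubic to $\epsilon n$, for any fixed $\epsilon>0$, so that most points never appear in a query. The main difficulty is that a hierarchy has about $\log n$ scales, which may contribute equally to the cost, while the budget covers only a constant number of passes over the points. We prove that whenever a cluster requires many queries, a constant fraction of its points will soon stop requiring any.

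Section 2 states the problem. Section 3 gives the lower and upper bounds for adaptive queries, and Section 4 treats non-adaptive queries. Section 5 discusses what remains open. All theorems are proved in the appendix.

## 2 Preliminaries

### 2.1 Hierarchical Clustering Problem

The input is a set $V$ of $n\ge3$ points with a rational weight $w_{uv}\ge0$ on each unordered pair. We assume that the total weight $W$ is positive. A *tree* is a rooted binary tree with leaf set $V$. Its *clusters* are the leaf sets of its subtrees, and $T(u,v)$ is the smallest cluster containing $u$ and $v$. Dasgupta's cost is
$$
\mathrm{cost}(T)=\sum_{\{u,v\}}w_{uv}\,|T(u,v)|.
$$
Its minimum is denoted by $\mathrm{OPT}$. Every tree has cost between $2W$ and $nW$.

There is an unknown reference tree $T^*$. Among any three points, exactly one lies outside the smallest cluster of $T^*$ containing the other two. We call it the *outlier*.

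Each triple is *corrupted* independently with probability at most $\eta$, where $\eta<1/2$ is a known constant. The oracle returns the outlier of an uncorrupted triple. Its answers on corrupted triples are chosen by an adversary who knows $w$, $T^*$ and the corrupted set. The table of answers is fixed before the algorithm runs, so repeating a query does not help.

An algorithm has *ratio* $\alpha$ if its output $T$ satisfies $\mathbb E\,\mathrm{cost}(T)\le\alpha\,\mathrm{cost}(T^*)$. Our upper bounds hold for every $T^*$, optimal or not. In the first regime, queries may depend on earlier answers. In the second, they may depend only on $w$ and on the algorithm's coins.

### 2.2 Metric Terminology

For $A\subseteq V$, let $\mathcal D(A)$ be the set of functions $d:A\times A\to[0,1]$ that satisfy the triangle inequality and have the form $d(u,v)=\|x_u-x_v\|^2$ for some vectors $x_u$. We call them *metrics*, allowing zero distances. The set $\mathcal D(A)$ is convex and compact. It contains the *cut metric* $d_S(u,v)=|\mathbb I[u\in S]-\mathbb I[v\in S]|$ of every $S\subseteq A$. We write
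$$
w(d)=\sum_{\{u,v\}\subseteq A}w_{uv}d(u,v),
$$
so that $w(d_S)$ is the weight of the cut $(S,A\setminus S)$.

For an integer $1\le\sigma\le|A|$, let $r_\sigma(v;d)$ be the average distance from $v$ to its $\sigma$ nearest points in $A$, counting $v$ itself. Define
$$
\rho_\sigma(d)=\sum_{v\in A}r_\sigma(v;d),\qquad
\Lambda(A,\sigma,\tau)=\min\{w(d):d\in\mathcal D(A),\ \rho_\sigma(d)\ge\tau|A|\},
$$
where the minimum of the empty set is $\infty$.

Let $\mathcal M_\sigma$ be the set of row-stochastic matrices on $A$ with entries at most $1/\sigma$. Then
$$
\rho_\sigma(d)=\min_{\mu\in\mathcal M_\sigma}\sum_{v,z\in A}\mu_{vz}d(v,z). \tag{1}
$$
Thus $\rho_\sigma$ is concave and piecewise linear, and $\Lambda$ is the value of a semidefinite program.

### 2.3 Other Notation

Logarithms are natural unless a base is shown. We fix
$$
\delta=\frac{1-2\eta}{1000},\qquad \beta=\frac{\delta}{64},\qquad c=\frac{\beta\delta}{4},\qquad m_0=16\delta^{-2}\log n.
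$$
A cut of $A$ is *balanced* if both sides have at least $\beta|A|$ points. The constants $C_1,C_2$ and those in $O(\cdot)$ depend only on $\eta$. As is customary, we treat semidefinite programs as exactly solvable and Gaussian variables as exactly samplable.

For distinct $a,b$, let $X(a,b)$ be the largest cluster of $T^*$ that contains $a$ but not $b$. A third point $z$ lies in $X(a,b)$ exactly when $b$ is the outlier of $\{a,b,z\}$. Let $y_{ab}(z)=1$ if the oracle answers $b$ on this triple, and $y_{ab}(z)=-1$ otherwise. We also set $y_{ab}(a)=1$ and $y_{ab}(b)=-1$.

## 3 Regime I: Adaptive Queries

We first show that a budget polynomially smaller than $n$ can be removed altogether. We then give the algorithm and compare the two bounds.

### 3.1 Lower Bound

**Theorem 1.** *Fix $\gamma\in(0,1)$. Suppose that a randomized polynomial-time algorithm makes at most $n^{1-\gamma}$ queries, and has ratio $\alpha(n)$ whenever $T^*$ is optimal and the oracle makes no errors. Then there are polynomial-size circuits that, without an oracle, output a tree of cost at most*
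$$
8\,\alpha\big(\lceil(8m)^{1/\gamma}\rceil\big)\cdot\mathrm{OPT}
$$
*on every instance with $m$ points.*

The proof hides the given instance among many others, most of which the algorithm cannot afford to inspect. See Appendix A.2.

**Corollary 1 (Necessary Condition).** *Assume the Small Set Expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every fixed $\gamma>0$, no polynomial-time algorithm has a constant ratio with $n^{1-\gamma}$ queries.*

*Proof.* Otherwise Theorem 1 gives polynomial-size circuits with a constant ratio. Under the hypothesis, achieving any constant ratio is NP-hard (Charikar and Chatziafratis, 2017). ∎

### 3.2 Rising-Price Algorithm

We turn predicted labels into cuts by a form of the cut improvement method of Andersen and Lang (2008). The *cut test* takes a set $A$ of size $m$, a price $g>0$, and a vector $h\in[-1,1]^A$ with mean $\bar h$. By one minimum cut computation, it minimizes
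$$
w(d_S)-\frac{2g}{\delta}\sum_{v\in S}(h_v-\bar h) \tag{2}
$$
over $S\subseteq A$. It *accepts* the minimizer if the minimum is at most $-gm$.

The algorithm has an integer parameter $s\ge16\delta^{-2}$, and we put $K=\sqrt{\log(2s)}\ge1$. It starts from the single cluster $V$ and runs in rounds $t=0,1,\dots$ until all clusters are singletons. The price in round $t$ is
$$
g_t=(1+c)^t\,W/n^2.
$$
In round $t$, each current cluster $A$ of size $m\ge2$ goes through the following steps with $g=g_t$. If it is split, its parts are first processed in round $t+1$.

1. **Split without queries.** If $\sqrt{\log(2\sigma)}\,\Lambda(A,\sigma,\delta)\le gm$ for some $\sigma\le m$, split $A$ by rounding the minimizing metric (Lemma 5), and skip the remaining steps.

2. **Choose a sampling rate.** Let $\sigma$ be the largest integer in $[1,m]$ with $\Lambda(A,\sigma,4\delta)>gm/K$. If $\sigma=m$, do nothing further in this round. Otherwise call $A$ *active*, and compute $\mu\in\mathcal M_\sigma$ such that
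$$
\sum_{v,z}\mu_{vz}d(v,z)\le4\delta m\quad\text{for all }d\in\mathcal D(A)\text{ with }w(d)\le gm/K. \tag{3}
$$

3. **Sample.** Draw $k=\lceil m/\sigma\rceil$ independent uniform points $z_1,\dots,z_k$ of $A$. Each $v\in A$ marks each index $i$ independently with probability $\sigma\mu_{vz_i}$.

4. **Query and cut.** Draw $(a,b)$ uniformly from $A^2$, and do nothing further if $a=b$. Give index $i$ the label $y_{ab}(z_i)$. Let $h_v$ be the label of the first index marked by $v$, or $0$ if there is none. Run the cut test and split $A$ if it accepts.

If $m\le m_0$, Step 4 makes no queries. It instead tries all $2^k$ labelings of the indices and uses any accepted cut.

The matrix in Step 2 exists by (1) and the minimax theorem. It is found by convex programming. Since Step 1 has failed, every $\sigma'\le\min\{s,m\}$ satisfies
$$
\Lambda(A,\sigma',4\delta)\ge\Lambda(A,\sigma',\delta)>gm/K.
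$$
Hence an active cluster has $s\le\sigma<m$. In particular, $2^k\le2n$ when $m\le m_0$.

**Theorem 2.** *For every $1\le q\le n$, there is a choice of $s$ for which the algorithm runs in polynomial time, always makes at most $q$ queries, and satisfies*
$$
\mathbb E\,\mathrm{cost}(T)\le O\Big(\sqrt{\log(2n/q)}\Big)\,\mathrm{cost}(T^*).
$$
*The queries are made in $O(\log n)$ batches. For an arbitrary table of answers, the expected cost is still $O(\sqrt{\log n})\,\mathrm{OPT}$.*

The proof is in Appendix A.3. Counting round by round gives only $O(n\log n/s)$ queries, and the rising price is what removes the logarithm. A small value of $\sigma$ in Step 2 is witnessed by a cheap metric in which many points have few close neighbors. A few rounds later, Step 1 can afford to round restrictions of that same metric. Many of those points then take part in only a few more active rounds.

**Corollary 2 (Sufficient Condition).** *For every fixed $\epsilon\in(0,1]$, a polynomial-time algorithm has ratio $O(\sqrt{\log(2/\epsilon)})$ with at most $\lceil\epsilon n\rceil$ queries.*

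**Comparison to Earlier Algorithms.** Corollary 2 replaces the $O(n^3)$ queries of Braverman et al. (2025) by $\epsilon n$. Such a budget cannot identify $T^*$, since there are $2^{\Theta(n\log n)}$ trees and each query has three possible answers. At $q=1$, Theorem 2 matches the best known ratio without an oracle.

**Tightness of the Bounds.** Under the assumptions of Corollary 1, the number of queries needed for a constant ratio is determined up to a factor $n^{o(1)}$. Theorem 1 also shows that a ratio $o(\sqrt{\log n})$ at $q=n^{1-\gamma}$ would give polynomial-size circuits that beat the best known oracle-free ratio.

For larger budgets, note that $q$ queries can be simulated in time $3^q\,\mathrm{poly}(n)$ by trying all answers. The resulting trade-off between time and ratio has the same form as that of Manurangsi and Trevisan (2018) for uniform sparsest cut.

### 3.3 Illustration

Table 1 evaluates Theorem 2 at several budgets. The ratio deteriorates slowly as the budget falls below $n$.

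*Table 1: Ratios given by Theorem 2.*

| Queries | Ratio |
|---|---|
| $n/100$ | $O(1)$ |
| $n/\log n$ | $O(\sqrt{\log\log n})$ |
| $n/2^{\sqrt{\log n}}$ | $O(\log^{1/4}n)$ |
| $1$ | $O(\sqrt{\log n})$ |

## 4 Regime II: Non-Adaptive Queries

We now require all queries to be submitted at once. The clusters to be split are then unknown when the queries are chosen. However, a tree computed without the oracle confines them to sets that are only slightly larger, and we can sample inside those sets.

**Theorem 3.** *There is a polynomial-time algorithm that makes $O(n\log^3n)$ non-adaptive queries and has ratio $O(1)$.*

The algorithm and its analysis are in Appendix A.4.

**Comparison to Reconstruction.** Identifying $T^*$ non-adaptively takes $\Omega(n^3)$ queries, even without noise (Emamjomeh-Zadeh and Kempe, 2018). Competing with its cost is therefore cheaper by a nearly quadratic factor.

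**Tightness of the Bounds.** Corollary 1 also applies to non-adaptive algorithms. Under its assumptions, the exponent of $n$ in Theorem 3 is optimal.

## 5 Concluding Remarks

We showed that any linear number of noisy triplet queries gives a constant-factor approximation of Dasgupta's cost, and that a nearly linear number suffices without adaptivity. Under standard assumptions, a polynomially smaller budget does not.

Three questions remain. Our lower bound does not exclude a constant ratio with, for example, $n/\log n$ queries. We do not know whether the logarithmic factors in Theorem 3 are necessary. Finally, our constants are large, and it would be useful to know how close to one the ratio can be with $O(n)$ queries.

## References

- A. Amir, R. Beigel and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.
- R. Andersen and K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.
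- S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 2009.
- B. Barak and D. Steurer. *Proofs, beliefs, and algorithms through the lens of sum-of-squares*. Lecture notes, 2016.
- V. Braverman, J. Ergun, C. Wang and S. Zhou. Learning-augmented hierarchical clustering. *ICML*, 2025.
- A. Chang, A. Naor and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.
- M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.
- V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn and C. Mathieu. Hierarchical clustering: objective functions and algorithms. *Journal of the ACM*, 2019.
- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
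- E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. *SODA*, 2018.
- S. Ghoshal, K. Makarychev and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.
- P. Manurangsi and L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut. *APPROX*, 2018.
- A. Roy and S. Pokutta. Hierarchical clustering via spreading metrics. *NeurIPS*, 2016.

## A Supplementary Material

### A.1 Preliminaries

Throughout this section, $A\subseteq V$ has size $m\ge2$. Define
$$
w^*(A)=\sum_{\{u,v\}\subseteq A:\ |T^*(u,v)|\ge m/6}w_{uv}.
$$
For distinct $a,b\in A$, put
$$
S_{ab}=X(a,b)\cap A,\qquad f_{ab}(v)=\mathbb I[v\in S_{ab}]-|S_{ab}|/m.
$$
The ordered pair $(a,b)$ is *good* if $m/6\le|S_{ab}|\le5m/6$. In that case $1/6\le|f_{ab}(v)|\le1$ for all $v\in A$.

**Lemma 1.** *There are at least $m^2/18$ good pairs. Each satisfies $w(d_{S_{ab}})\le w^*(A)$.*

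*Proof.* Take a minimal cluster of $T^*$ containing more than $2m/3$ points of $A$. It is not a leaf, and one of its children $X$ satisfies $m/3<|X\cap A|\le2m/3$.

Fix $a\in X\cap A$. List $A\setminus X$ as $b_1,\dots,b_r$, where $r\ge m/3$, so that the nested clusters $X(a,b_i)$ are nondecreasing. The cluster $X(a,b_i)$ contains $X$ and misses $b_i,\dots,b_r$. Hence $(a,b_i)$ is good for $i\le\lceil r/2\rceil$. This gives at least $(m/3)(m/6)$ good pairs.

If $(a,b)$ is good, $u\in S_{ab}$ and $v\in A\setminus S_{ab}$, then $T^*(u,v)$ contains $X(a,b)$. It therefore has at least $m/6$ points. ∎

The next lemma is a version of the charging argument of Charikar and Chatziafratis (2017).

**Lemma 2.** *Let $\mathcal F$ be a family of sets, any two of which are disjoint or nested. Suppose that $|B|\le(1-\beta)|A|$ whenever $B\subsetneq A$ are in $\mathcal F$. Then*
$$
\sum_{A\in\mathcal F}|A|\,w^*(A)\le\frac6\beta\,\mathrm{cost}(T^*),\qquad \sum_{A\in\mathcal F}|A|^2\le\frac{n^2}{\beta}.
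$$

*Proof.* A pair $\{u,v\}$ contributes to $w^*(A)$ only for sets $A$ that contain it and have size at most $6|T^*(u,v)|$. These sets form a chain whose sizes sum to at most $6|T^*(u,v)|/\beta$. Likewise, the sizes of the sets containing a given point sum to at most $n/\beta$. ∎

Call the table of answers *reliable* if, for every $A$ with $m>m_0$ and every $z\in A$,
$$
\sum_{(a,b)\text{ good}}y_{ab}(z)f_{ab}(z)\ge8\delta m^2. \tag{4}
$$

**Lemma 3.** *The table is reliable with probability at least $1-1/n$. For error-free answers, (4) holds for every $A$ with $m\ge2$ and every $z\in A$.*

*Proof.* Fix $A$ and $z$. The left side of (4) is at least
$$
\sum_{(a,b)\text{ good}}|f_{ab}(z)|\,\big(1-2\,\mathbb I[\{a,b,z\}\text{ is corrupted}]\big),
$$
where the indicator is zero if $z\in\{a,b\}$. Without corruptions, Lemma 1 shows that this is at least $m^2/108\ge8\delta m^2$.

In general, its mean is at least $(1-2\eta)m^2/108\ge9\delta m^2$. It is an affine function of at most $m^2/2$ independent indicators, each with a coefficient of absolute value at most $4$. By Hoeffding's inequality, (4) fails with probability at most $\exp(-\delta^2m^2/4)$. For $m>m_0$, this is at most $n^{-4m}$. There are at most $n^m$ choices of $(A,z)$ with $|A|=m$, and $\sum_{m\ge1}n^{-3m}\le1/n$. ∎

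Reliability concerns all large sets simultaneously. We may therefore fix the table and apply (4) to clusters that depend on earlier answers.

**Lemma 4.** *A cut accepted by the cut test is balanced and has weight at most $2gm/\delta$. The test accepts if $gm\ge w^*(A)$ and $\langle h,f_{ab}\rangle\ge\delta m$ for some good pair $(a,b)$.*

*Proof.* Let $\Gamma(S)=\sum_{v\in S}(h_v-\bar h)$. Since $\Gamma(S)=-\Gamma(A\setminus S)$,
$$
\Gamma(S)\le2\min\{|S|,|A\setminus S|\}\le m.
$$
If $S$ is accepted, then $\Gamma(S)\ge\delta m/2$ and $w(d_S)\le(2g/\delta)\Gamma(S)$. Thus both sides have at least $\delta m/4$ points, and the weight is at most $2gm/\delta$.

For the second claim, $\Gamma(S_{ab})=\langle h,f_{ab}\rangle$. By Lemma 1, the value of (2) at $S_{ab}$ is at most $gm-2gm$. ∎

The last lemma is a local form of the separation theorem of Arora et al. (2009). The idea that the size of a ball can replace the total number of points appears in Manurangsi and Trevisan (2018), and in much greater generality in Chang et al. (2024). We prove the form that we need, following the chaining argument presented by Barak and Steurer (2016).

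**Lemma 5.** *Given $d\in\mathcal D(A)$ with $\rho_\sigma(d)\ge\delta m$, one can find in expected polynomial time a balanced cut of weight $O(\sqrt{\log(2\sigma)})\,w(d)$.*

*Proof.* Set
$$
\theta=\frac18\sqrt{\frac\delta8},\qquad
\ell=\Big\lceil\frac{256\sqrt{2\log(2\sigma)}}{\theta}\Big\rceil,\qquad
\Delta=\frac{(\theta/512)^2}{\ell}.
$$
Then $\ell\Delta<\delta/8$ and $1/\Delta=O(\sqrt{\log(2\sigma)})$.

It suffices to find sets $L,R\subseteq A$, each of size at least $\beta m$, at distance at least $\Delta$ from each other. Indeed, for $x$ uniform in $[0,\Delta)$, the set $\{v:d(v,L)\le x\}$ contains $L$ and misses $R$. Its expected cut weight is at most $w(d)/\Delta$, and we can take the best threshold.

Let $U=\{v:r_\sigma(v;d)\ge\delta/2\}$ and $N=|U|$. Since distances are at most one, $N\ge\delta m/2$. Each $v\in U$ has two properties:

- Fewer than $\sigma$ points are at distance less than $\delta/2$ from $v$.
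- The average distance from $v$ to $A$ is at least $\delta/2$. Hence at least $\delta m/4$ points are at distance at least $\delta/4$ from $v$.

Suppose that some $v\in U$ has at least $N/2$ points of $U$ within distance $\delta/8$. Then we take these points as $L$, and the points at distance at least $\delta/4$ from $v$ as $R$. We may therefore assume that at least $N^2/2$ ordered pairs in $U$ are at distance more than $\delta/8$.

*Projection.* Write $d(u,v)=\|x_u-x_v\|^2$. Draw a standard Gaussian vector $\xi$ and put $\xi_v=\langle\xi,x_v\rangle$. If $d(u,v)>\delta/8$, then $\mathbb P(|\xi_u-\xi_v|\le\theta)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $N^2/4$ ordered pairs in $U$ satisfy $|\xi_u-\xi_v|>\theta$.

Let $L_0$ and $R_0$ consist of the $\lceil N/16\rceil$ points of $U$ with the smallest and largest projections, respectively. On the event above,
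$$
\min_{u\in R_0}\xi_u-\max_{v\in L_0}\xi_v>\theta. \tag{5}
$$
Otherwise, all but fewer than $N/8$ points would project into an interval of length $\theta$, leaving fewer than $N^2/4$ such pairs.

*Chaining.* Let $H$ be the graph on $U$ that joins points at distance at most $\Delta$. Among its edges with $|\xi_u-\xi_v|>\theta$, take the lexicographically first maximum matching, and let $M$ be its size. We claim that $\mathbb EM\le N/128$.

Let $I_v$ and $J_v$ indicate that $v$ is the endpoint of a matched edge with the smaller and the larger projection, respectively. Replacing $\xi$ by $-\xi$ preserves the matching and exchanges these indicators. Thus $\mathbb EI_v=\mathbb EJ_v=:p_v$.

For $0\le j\le\ell$, let $Y_j(v)$ be the maximum of $\xi_u-\xi_v$ over all $u$ within $j$ steps of $v$ in $H$. By the triangle inequality, these points satisfy $\|x_u-x_v\|^2\le\ell\Delta$, so there are at most $\sigma$ of them. The Gaussian Poincaré inequality and the standard bound on Gaussian maxima give
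$$
\operatorname{Var}Y_j(v)\le\ell\Delta,\qquad 0\le\mathbb EY_j(v)\le\sqrt{2\log\sigma}.
$$

If $v$ is matched to $u$ and $\xi_u>\xi_v$, then $Y_{j+1}(v)\ge Y_j(u)+\theta$. Summing over the matching,
$$
\sum_vI_vY_{j+1}(v)\ge\sum_vJ_vY_j(v)+\theta M.
$$
The covariance of an indicator with any $Y_j(v)$ is at most $\sqrt{\ell\Delta}$ in absolute value. Taking expectations gives
$$
\sum_vp_v\big(\mathbb EY_{j+1}(v)-\mathbb EY_j(v)\big)\ge\theta\,\mathbb EM-2N\sqrt{\ell\Delta}.
$$
We sum over $0\le j<\ell$ and use $Y_0=0$ to obtain
$$
\frac{\theta\,\mathbb EM}{N}\le\frac{\sqrt{2\log\sigma}}{\ell}+2\sqrt{\ell\Delta}\le\frac{\theta}{128}.
$$
This proves the claim.

*Conclusion.* With probability at least $1/2$, both (5) and $M\le N/32$ hold. Delete the endpoints of a maximal matching of $H$ between $L_0$ and $R_0$. By (5), this matching has at most $M$ edges. The remaining sets each have at least $N/32\ge\beta m$ points, and their distance exceeds $\Delta$. These properties can be checked, so we repeat until they hold. ∎

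### A.2 Proof of Theorem 1

The proof uses a covering argument of the kind that relates bounded query classes to circuits (Amir et al., 2003).

Let $\mathcal I$ be the set of instances on $m$ points that have a description of at most $b$ bits and satisfy $1\le\mathrm{OPT}<2$. It suffices to handle $\mathcal I$ with circuits of size polynomial in $m$ and $b$. Indeed, $2W\le\mathrm{OPT}\le mW$, so a circuit can try $O(\log m)$ rescalings of a general instance and keep the best tree. Fix an optimal tree for each member of $\mathcal I$.

Put $n=\lceil(8m)^{1/\gamma}\rceil$, $\alpha=\alpha(n)$ and $r=\lfloor n/m\rfloor$. Then $r\ge4n^{1-\gamma}$. Given a nonempty $\mathcal J\subseteq\mathcal I$, fill $r$ disjoint slots with independent uniform members of $\mathcal J$. Add isolated points to reach $n$ points, and give zero weight to pairs in different slots. Form $T^*$ by joining the chosen optimal trees and the isolated points through a fixed binary tree.

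Restricting a tree to a slot cannot increase the cost paid by the pairs in that slot. Hence $T^*$ is optimal, and its cost is less than $2r$.

Run the algorithm with error-free answers, and choose a slot $j$ uniformly and independently. The probability that some queried triple lies entirely in slot $j$ is at most $n^{1-\gamma}/r\le1/4$. The restriction of the output to slot $j$ has expected cost at most $2\alpha$, so its cost exceeds $8\alpha$ with probability at most $1/4$.

By averaging, we can fix $j$, the other slots and the algorithm's coins so that neither event occurs for at least half of the instances in $\mathcal J$, when they are placed in slot $j$. The outlier of a triple that is not contained in slot $j$ does not depend on the tree inside that slot. A circuit can therefore store the fixed data, including the optimal trees of the other slots, and simulate the algorithm. If a triple inside slot $j$ is queried, it outputs an arbitrary tree.

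This circuit achieves cost at most $8\alpha\le8\alpha\,\mathrm{OPT}$ on at least half of $\mathcal J$. Start from $\mathcal J=\mathcal I$, remove those instances, and repeat. After $O(b)$ repetitions no instance remains. The final circuit runs all these circuits and returns the cheapest tree. ∎

### A.3 Proof of Theorem 2

We first bound the running time. By Lemmas 4 and 5, every split made at price $g$ is balanced and has weight $O(gm)$. The cut metric of a good pair satisfies
$$
\rho_m(d_{S_{ab}})=\frac{2|S_{ab}|\,(m-|S_{ab}|)}{m}\ge\frac{5m}{18}\ge4\delta m.
$$
Together with Lemma 1, this gives
$$
\Lambda(A,m,\delta)\le\Lambda(A,m,4\delta)\le w^*(A)\le W. \tag{6}
$$
After $O(\log n)$ rounds, the price exceeds $W\sqrt{\log(2n)}$, and from then on Step 1 always applies. The algorithm thus ends after $O(\log n)$ rounds. The queries of each round form one batch.

Only the repetitions in Lemma 5 have unbounded running time. We may stop and return an arbitrary tree if any call fails $\lceil2\log_2n\rceil$ times. This has probability at most $1/n$ and adds at most $W\le\mathrm{OPT}$ to the expected cost, so we ignore it below.

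The theorem follows from three lemmas.

**Lemma 6.** *Fix a reliable table. If $A$ is processed at a price $g\ge Kw^*(A)/|A|$, then it is split with conditional probability at least $\delta$, given the past.*

**Lemma 7.** *For a reliable table, $\mathbb E\,\mathrm{cost}(T)=O(K)\,\mathrm{cost}(T^*)$. For every table, $\mathbb E\,\mathrm{cost}(T)=O(\sqrt{\log n})\,\mathrm{OPT}$.*

**Lemma 8.** *In every execution, the number of queries is at most $C_2n/\sqrt s$.*

Choose $s=\lceil\max\{16\delta^{-2},(C_2n/q)^2\}\rceil$. Then the algorithm makes at most $q$ queries, and $K=O(\sqrt{\log(2n/q)})$. By Lemma 3, unreliable tables add at most $W$ to the expected cost. This proves Theorem 2.

#### A.3.1 Proof of Lemma 6

Suppose that Step 1 does not apply. By (6), $\Lambda(A,m,4\delta)\le gm/K$, so $A$ is active. Assume first that $m>m_0$.

A point $v$ marks each index with probability $\sigma/m$. It therefore marks at least one index with probability
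$$
\pi=1-(1-\sigma/m)^k\ge1/2.
$$
Given that it does, its first marked sample equals $z$ with probability $\mu_{vz}$.

Let $\nu_z=\sum_v\mu_{vz}$, so that $\sum_z\nu_z=m$. For a good pair $(a,b)$, Lemma 1 shows that $d_{S_{ab}}$ is one of the metrics in (3). Since $|f_{ab}(v)-f_{ab}(z)|=d_{S_{ab}}(v,z)$,
$$
\mathbb E\big[\langle h,f_{ab}\rangle\mid a,b\big]
=\pi\sum_{v,z}\mu_{vz}\,y_{ab}(z)f_{ab}(v)
\ge\pi\Big(\sum_z\nu_z\,y_{ab}(z)f_{ab}(z)-4\delta m\Big).
$$
Let $Z=\langle h,f_{ab}\rangle$ if $(a,b)$ is good, and $Z=0$ otherwise. Averaging over the $m^2$ pairs and applying (4) gives
$$
\mathbb EZ\ge\pi(8\delta m-4\delta m)\ge2\delta m.
$$
Since $Z\le m$, we have $\mathbb P(Z\ge\delta m)\ge\delta$. On this event the cut test accepts, by Lemma 4.

If $m\le m_0$, draw $(a,b)$ only for the analysis and use error-free labels. These satisfy (4) by Lemma 3, so the same argument applies. The algorithm tries every labeling, including this one. ∎

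#### A.3.2 Proof of Lemma 7

For each internal cluster $A$ of the output, let $G(A)$ be the price at which it is split. Let $G^-(A)$ be the price at which its parent is split, with $G^-(V)=g_0$. Then
$$
\mathrm{cost}(T)=O(\Psi),\qquad\text{where }\Psi=\sum_AG(A)|A|^2.
$$
The variable $\Psi$ is bounded, because the number of rounds is bounded.

Condition on the history up to the creation of $A$, and put $g^*(A)=Kw^*(A)/|A|$. Consider the first round in which $A$ could be processed and the price is at least $g^*(A)$. That price is at most $(1+c)(G^-(A)+g^*(A))$. By Lemma 6, the number of unsuccessful rounds from then on is stochastically dominated by a geometric variable with success probability $\delta$. Our choice of $c$ gives
$$
(1+c)\sum_{j\ge0}\delta(1-\delta)^j(1+c)^j\le\frac{1+c}{1-c/\delta}\le1+\beta.
$$
Therefore the conditional expectation of $G(A)$ is at most $(1+\beta)(G^-(A)+g^*(A))$.

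The two parts of a balanced cut of $A$ have squared sizes that sum to at most $(1-\beta)|A|^2$. Hence
$$
\sum_AG^-(A)|A|^2\le W+(1-\beta)\Psi.
$$
By Lemma 2, $\sum_Ag^*(A)|A|^2\le(6K/\beta)\,\mathrm{cost}(T^*)$. Index the clusters by their positions in the binary tree and sum the conditional bounds. This yields
$$
\mathbb E\Psi\le(1-\beta^2)\,\mathbb E\Psi+(1+\beta)\Big(W+\frac{6K}{\beta}\,\mathrm{cost}(T^*)\Big).
$$
Rearranging proves the first claim.

For an arbitrary table, define $w^*$ from an optimal tree. By (6), Step 1 applies whenever $g\ge\sqrt{\log(2n)}\,w^*(A)/|A|$. The same calculation, with $\sqrt{\log(2n)}$ in place of $K$, proves the second claim. ∎

#### A.3.3 Proof of Lemma 8

Fix an execution.

*Small clusters account for few active rounds.* If a cluster $B$ is active at price $g$, then Steps 1 and 2 imply
$$
\Lambda(B,|B|,\delta)\le g|B|<\sqrt{\log(2|B|)}\;\Lambda(B,|B|,\delta).
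$$
Since prices grow geometrically, $B$ is active in $O(\log|B|)$ rounds. Since splits are balanced, a point belongs to $O(\log x)$ clusters of size at most $x$, for every $x\ge2$. It therefore spends $O(\log^2x)$ rounds in active clusters of size at most $x$.

*Many points of an active cluster soon leave the large active clusters.* Let $A$, of size $m$, be active in round $t$ with parameter $\sigma$. Put $\sigma'=\sigma+1\le m$. By the maximality of $\sigma$, there is $d\in\mathcal D(A)$ with
$$
w(d)\le g_tm/K\le g_tm,\qquad \rho_{\sigma'}(d)\ge4\delta m. \tag{7}
$$
Let $\ell$ be the least integer with $(1+c)^\ell\ge\sqrt{\log(2\sigma')}$. Consider the clusters $B\subseteq A$ that have size at least $\sigma'$ and are active in some round $t'\ge t+\ell$. Let $\mathcal B$ be the family of maximal such clusters. Its members are disjoint.

For $B\in\mathcal B$, the failure of Step 1 in round $t'$ gives
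$$
\Lambda(B,\sigma',\delta)>\frac{g_{t'}|B|}{\sqrt{\log(2\sigma')}}\ge g_t|B|.
$$
Let $d|_B$ be the restriction of $d$ to $B$, and write $\rho=\rho_{\sigma'}(d|_B)$. If $\rho>\delta|B|$, then $(\delta|B|/\rho)\,d|_B$ is feasible for $\Lambda(B,\sigma',\delta)$, and so $\rho<\delta\,w(d|_B)/g_t$. In either case,
$$
\rho_{\sigma'}(d|_B)\le\delta|B|+\delta\,w(d|_B)/g_t.
$$
Restricting a metric can only increase the average distance from a point to its $\sigma'$ nearest points. Using disjointness and (7), we obtain
$$
\sum_{B\in\mathcal B}\sum_{v\in B}r_{\sigma'}(v;d)\le\delta m+\delta\,w(d)/g_t\le2\delta m.
$$
The sum over all of $A$ is at least $4\delta m$, and each term is at most one. Hence the set $P(A,t)$ of points of $A$ outside every member of $\mathcal B$ has size at least $2\delta m$.

*Charging.* Let $R(v,t)$ be the number of rounds from $t$ onward in which the cluster of $v$ is active. From round $t+\ell$ onward, a point of $P(A,t)$ can lie in an active cluster only if that cluster has size at most $\sigma$. By the first paragraph,
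$$
R(v,t)\le\ell+O(\log^2\sigma)\le C_1\log^2\sigma\qquad\text{for all }v\in P(A,t),
$$
where $C_1$ does not depend on $s$.

The cluster $A$ makes at most $\lceil m/\sigma\rceil\le2m/\sigma$ queries in round $t$. Charge them equally to the points of $P(A,t)$. We have both $\sigma\ge s$ and $\sigma\ge\exp\sqrt{R(v,t)/C_1}$, so the charge to $v$ is at most
$$
\frac1{\delta\sigma}\le\frac1{\delta\sqrt s}\exp\Big(-\frac12\sqrt{R(v,t)/C_1}\Big).
$$
For a fixed $v$, the values $R(v,t)$ in the rounds when it is charged are distinct positive integers. Its total charge is therefore at most
$$
\frac1{\delta\sqrt s}\sum_{j\ge1}\exp\Big(-\frac12\sqrt{j/C_1}\Big)=:\frac{C_2}{\sqrt s}.
$$
Summing over the $n$ points proves the lemma. ∎

### A.4 Proof of Theorem 3

*Queries.* Let $L=\sqrt{\log n}$. Compute a tree $T_0$ by running the algorithm of Theorem 2 on an arbitrary fixed table of answers. This needs no oracle, and $\mathbb E\,\mathrm{cost}(T_0)=O(L)\,\mathrm{OPT}$.

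Put $n_j=(1-\beta)^jn$. There is one phase for each $j\ge0$ with $n_j>m_0$. Let $\mathcal P_j$ be the partition of $V$ into the maximal clusters of $T_0$ of size at most $Ln_j$. For each phase $j$ and each $D\in\mathcal P_j$, draw
$$
N=\lceil8\delta^{-1}L^2\log n\rceil
$$
independent uniform pairs $(a,b)\in D^2$. For each pair with $a\ne b$, query $y_{ab}(z)$ for all $z\in D$. There are $O(\log n)$ phases, so the number of queries is $O(nN\log n)=O(n\log^3n)$.

*Construction.* Start from the cluster $V$. At the beginning of phase $j$, every current cluster has size at most $n_j$. The phase has two steps.

1. Divide each current cluster into its nonempty intersections with the members of $\mathcal P_j$, using arbitrary binary splits to separate these pieces.

2. Consider each piece $A$ of size greater than $\max\{n_{j+1},m_0\}$. Run the cut test with $h=y_{ab}|_A$, for every pair of distinct points $a,b\in A$ drawn for phase $j$, and every price $2^iW/n^2$ with $0\le i\le\lceil2\log_2n\rceil$. Split $A$ by the lightest accepted cut. If there is none, split it as evenly as possible.

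The splits in the second step are balanced. Thus all clusters have size at most $\max\{n_{j+1},m_0\}$ after phase $j$, and at most $m_0$ after the last phase.

Finish each remaining cluster by running the algorithm of Section 3.2 on the instance that it induces. Use $s=\lceil16\delta^{-2}\rceil$ and keep the present value of $m_0$. These runs make no queries and take time polynomial in $n$. A cluster with no internal weight is finished arbitrarily.

*Cost of the first steps.* A pair $\{u,v\}$ separated in the first step of phase $j$ pays at most $w_{uv}n_j$. It is also separated by $\mathcal P_j$, so $|T_0(u,v)|>Ln_j$. All such pairs together pay at most $\mathrm{cost}(T_0)/L$, whose expectation is $O(\mathrm{OPT})$.

*Cost of the second steps.* Fix $T_0$ and a reliable table. Condition on the earlier phases. They determine the pieces of phase $j$ and are independent of the pairs drawn for it.

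Let $A\subseteq D\in\mathcal P_j$ be a piece of size $m$ treated in the second step. A uniform pair from $D^2$ lies in $A^2$ with probability at least
$$
\Big(\frac{n_{j+1}}{Ln_j}\Big)^2\ge\frac1{4L^2},
$$
and is then uniform in $A^2$. For such a pair, let $Z=\langle y_{ab}|_A,f_{ab}\rangle$ if it is good, and $Z=0$ otherwise. Summing (4) over $z\in A$ gives $\mathbb EZ\ge8\delta m$. Since $Z\le m$, we have $\mathbb P(Z\ge\delta m)\ge\delta$.

The probability that none of the $N$ pairs lies in $A^2$ and has $Z\ge\delta m$ is thus at most $\exp(-N\delta/(4L^2))\le n^{-2}$. Fewer than $n$ pieces are split in total. With probability at least $1-1/n$, every one of them has such a pair.

On this event, consider the least tested price $g\ge w^*(A)/m$. It satisfies $g\le W/n^2+2w^*(A)/m$. By Lemma 4, the test accepts at this price, so the chosen cut has weight at most $2gm/\delta$. By Lemma 2, the total cost of these cuts is at most
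$$
\frac2\delta\sum_A\Big(\frac{W}{n^2}|A|^2+2|A|\,w^*(A)\Big)=O(\mathrm{cost}(T^*)).
$$
The failure of this event and the unreliability of the table have total probability at most $2/n$. They add at most $2W$ to the expected cost.

*Cost of the final runs.* Reliability holds vacuously inside a set of at most $m_0$ points. Apply Lemma 7 to each final cluster, with the restriction of $T^*$ as its reference tree and with $K=O(1)$. The costs of these restrictions sum to at most $\mathrm{cost}(T^*)$. The final runs therefore contribute $O(\mathrm{cost}(T^*))$ in expectation.

Adding the three contributions proves the theorem. ∎
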